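\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\noindent A SHORT PROOF OF STRONG CONSISTENCY FOR THE DRIFT\\ ESTIMATORS OF THE COX--INGERSOLL--ROSS PROCESS
\vskip 5mm

\noindent Key Words: Cox--Ingersoll--Ross process, drift estimation, time averages, strong consistency.
\vskip 3mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Let the Cox--Ingersoll--Ross process $dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t$ be observed continuously on $[0,T]$. Dehtiar, Mishura and Ralchenko built an estimator of $(a,b)$ from the integrals of $r$ and $r^2$, and showed that it is strongly consistent whenever $a,b,\sigma>0$. We give a short proof of their theorem. It rests on It\^o's formula and on the fact that a polynomial with negative leading coefficient is bounded above on $[0,\infty)$. It uses neither ergodic theory nor prior knowledge of the moments of $r$. As a by-product, we obtain the strong consistency of the maximum likelihood estimator for $2a\ge\sigma^2$.
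\vskip 4mm

\noindent 1. INTRODUCTION

Fix $a,b,\sigma>0$, a nonrandom initial value $r_0>0$ and a Wiener process $W$. The equation
\begin{equation}\label{equ:cir}
dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t,\quad t\ge0,
\end{equation}
defines the Cox--Ingersoll--Ross (CIR) process. We regard $\sigma$ as known and wish to recover $(a,b)$ from the path $\{r_t,\,t\in[0,T]\}$.

Maximum likelihood estimation in this model was studied by \citet{Overbeck1998}, \citet{BenAlaya2012,BenAlaya2013} and \citet{BarczyPap2016}. It involves $\int_0^Tr_t^{-1}dt$ and therefore requires $2a\ge\sigma^2$. \citet{DMR} introduced an estimator free of this restriction, and their main theorem states that it is strongly consistent. Its asymptotic normality was later obtained by \citet{Prykhodko2025}. The difficulty in the consistency theorem is to find the almost sure limits of $\frac1T\int_0^Tr_t\,dt$ and $\frac1T\int_0^Tr_t^2\,dt$. We know of two earlier ways to do so.

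\citet{DMR} take the first limit, as well as the relation $r_T/T\to0$, from \citet{Deelstra1995}. For the second limit, they square the variation-of-constants formula for $r$ and treat the resulting terms by means of three lemmas, Kronecker's lemma and the stochastic Fubini theorem. The other way is to invoke the ergodic theorem for the CIR process, which holds for all positive parameters \citep[see][Thm.~2.4]{BarczyPap2016}; this is done in \citet[Sec.~4.1]{Poberezhets2026}. The deduction is then immediate, but the required limits are special cases of the quoted theorem, so all the work lies in its proof.

Our argument consists of one mean-square inequality (Lemma~\ref{l:main}), followed by a passage to the limit along $T=n^2$. Its closest predecessor is \citet[Lemma~4.2, Cor.~4.4 and Lemma~4.5]{Poberezhets2026}. In order to study the estimation error, these authors apply It\^o's formula to the same powers of $r$, and their estimates yield our inequality for $k=1,2$. They start from the bounds $\sup_t\E r_t^p<\infty$ and then control the boundary term and the stochastic integral separately; see also \citet{Ning2026} for a related model. We bound the sum of the squares of these two terms in a single step, which makes the preliminary moment bounds unnecessary. This step is an instance of the Lyapunov function method \citep{Khasminskii2012}. The passage to the limit is classical: the subsequence of squares comes from Rajchman's strong law of large numbers \citep[see][Thm.~5.1.2]{Chung2001}, and interpolation by monotonicity is familiar from \citet{Etemadi1981}.

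Section~2 fixes the notation and lists the standard facts that we use. Section~3 contains the whole proof of the main result, Theorem~\ref{th:main}. Section~4 is a supplement on the maximum likelihood estimator.
\vskip 3mm

\noindent 2. PRELIMINARIES

Equation \eqref{equ:cir} has a unique strong solution, which is continuous and nonnegative \citep[Ch.~IV, Example~8.2]{IkedaWatanabe}. For integers $k\ge1$, put
\[
J_0(T)=T,\qquad J_k(T)=\int_0^Tr_t^k\,dt,\qquad c_k=\frac ab+\frac{(k-1)\sigma^2}{2b}.
\]
Of the following three textbook facts, only the first is needed for the main theorem.

\begin{prop}\label{prop:standard}
Let $N$ be a continuous local martingale with $N_0=0$.
\begin{enumerate}[1)]
\item If $N$ is bounded below on $[0,T]$ by a nonrandom constant, then $\E N_T\le0$.
\item If $\langle N\rangle_T\to\infty$ a.\,s., then $N_T/\langle N\rangle_T\to0$ a.\,s., as $T\to\infty$.
\item If $2a\ge\sigma^2$, then almost surely $r_t>0$ for all $t\ge0$.
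\end{enumerate}
\end{prop}

Statement 1) is Fatou's lemma: for a localizing sequence $(\tau_n)$ we have $\E N_T\le\liminf_n\E N_{T\wedge\tau_n}=0$. For 2), see \citet[Ch.~V, Exercise~1.16]{RevuzYor}, and for 3), see \citet[Sec.~1.2.4]{Alfonsi}.
\vskip 3mm

\noindent 3. DRIFT ESTIMATION FOR ALL POSITIVE PARAMETERS

In this section $a,b,\sigma>0$ are arbitrary. We begin by showing that $J_k$ is close to $c_kJ_{k-1}$.

\begin{lem}\label{l:main}
For every integer $k\ge1$ there is a constant $C_k$ such that
\[
\E\left[\bigl(J_k(T)-c_kJ_{k-1}(T)\bigr)^2\right]\le C_kT,\qquad T\ge0.
\]
\end{lem}

\begin{proof}
Let $X_t=r_t^k-r_0^k$ and $M_t=k\sigma\int_0^tr_s^{k-1/2}\,dW_s$. It\^o's formula gives
\begin{gather}
dX_t=kb\left(c_kr_t^{k-1}-r_t^k\right)dt+dM_t,\label{equ:ito1}\\
d\left(X_t^2+M_t^2\right)=2p(r_t)\,dt+2(X_t+M_t)\,dM_t,\label{equ:ito2}
\end{gather}
where
\[
p(x)=kb\left(x^k-r_0^k\right)\left(c_kx^{k-1}-x^k\right)+k^2\sigma^2x^{2k-1}.
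\]
The polynomial $p$ has leading term $-kbx^{2k}$, so $p\le C$ on $[0,\infty)$ for some $C>0$. Since $X_0=M_0=0$, integrating \eqref{equ:ito1} and \eqref{equ:ito2} shows that for all $t\ge0$
\begin{align*}
k^2b^2\bigl(J_k(t)-c_kJ_{k-1}(t)\bigr)^2
&=(M_t-X_t)^2\le2\left(X_t^2+M_t^2\right)\\
&\le4Ct+4\int_0^t(X_s+M_s)\,dM_s.
\end{align*}
The last integral is a continuous local martingale, and by this very inequality it is at least $-CT$ on $[0,T]$. By statement 1) of Proposition~\ref{prop:standard}, its expectation at $t=T$ is nonpositive. The claim follows with $C_k=4C/(kb)^2$.
\end{proof}

\begin{thm}\label{th:averages}
For every integer $k\ge1$,
\[
\frac1T\int_0^Tr_t^k\,dt\to m_k:=c_1c_2\cdots c_k\quad\text{a.\,s., as }T\to\infty.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{l:main},
\[
\E\sum_{n=1}^\infty\left(\frac{J_k(n^2)}{n^2}-c_k\frac{J_{k-1}(n^2)}{n^2}\right)^2
\le\sum_{n=1}^\infty\frac{C_k}{n^2}<\infty.
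\]
Hence the series on the left converges a.\,s., and its terms tend to zero. As $J_0(n^2)/n^2=1$, induction on $k$ gives $J_k(n^2)/n^2\to m_k$ a.\,s. Since $r\ge0$, the function $J_k$ is nondecreasing, so for $n^2\le T<(n+1)^2$
\[
\frac{J_k(n^2)}{(n+1)^2}\le\frac{J_k(T)}{T}\le\frac{J_k\bigl((n+1)^2\bigr)}{n^2}.
\]
Both bounds tend to $m_k$ a.\,s.
\end{proof}

The case $k=2$, where $m_2=\frac{a^2}{b^2}+\frac{a\sigma^2}{2b^2}$, is Theorem~7 of \citet{DMR}. Their Theorem~8 now follows by the same substitution as in their paper.

\begin{thm}\label{th:main}
For all $a,b,\sigma>0$, the estimators
\[
\tilde a_T=\frac{\sigma^2}{2}\cdot\frac{J_1(T)^2}{TJ_2(T)-J_1(T)^2},
\qquad
\tilde b_T=\frac{\sigma^2}{2}\cdot\frac{TJ_1(T)}{TJ_2(T)-J_1(T)^2}
\]
satisfy $(\tilde a_T,\tilde b_T)\to(a,b)$ a.\,s., as $T\to\infty$.
\end{thm}

\begin{proof}
We have $m_1=a/b$ and $m_2-m_1^2=m_1\sigma^2/(2b)>0$. Therefore, by Theorem~\ref{th:averages}, almost surely
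\[
\tilde b_T\to\frac{\sigma^2}{2}\cdot\frac{m_1}{m_2-m_1^2}=b,
\qquad
\tilde a_T=\tilde b_T\,\frac{J_1(T)}{T}\to bm_1=a.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:defined}
The denominator $TJ_2(T)-J_1(T)^2$ is a.\,s.\ positive for all $T>0$, and not only for large $T$. Indeed, by the Cauchy--Schwarz inequality it is positive unless $r$ is constant on $[0,T]$. This is excluded, because $r$ has quadratic variation $\sigma^2J_1(T)$, which is positive since $r_0>0$.
\end{remark}

\begin{remark}
It\^o's formula was applied to polynomials only. For this reason it does not matter whether $r$ visits zero, and no relation between $2a$ and $\sigma^2$ enters the proof.
\end{remark}
\vskip 3mm

\noindent 4. MAXIMUM LIKELIHOOD ESTIMATION

Now let $2a\ge\sigma^2$. The paths of $r$ are continuous and, by Proposition~\ref{prop:standard}, positive, so $J_{-1}(T)=\int_0^Tr_t^{-1}dt$ is finite. We omit the argument $T$ of the integrals $J_k$ and write the maximum likelihood estimator as
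\[
\hat a_T=\frac{J_1\int_0^T\frac{dr_t}{r_t}-T(r_T-r_0)}{J_1J_{-1}-T^2},
\qquad
\hat b_T=\frac{T\int_0^T\frac{dr_t}{r_t}-J_{-1}(r_T-r_0)}{J_1J_{-1}-T^2}.
\]
For $2a>\sigma^2$, its strong consistency is proved in \citet[Thm.~2]{Overbeck1998} and \citet[Thm.~3]{DMR}. We keep the error decomposition of the latter paper, but replace the ergodic limit of $J_{-1}/T$ by the Cauchy--Schwarz inequality. This also covers the case $2a=\sigma^2$.

\begin{thm}\label{th:mle}
If $2a\ge\sigma^2$, then $(\hat a_T,\hat b_T)\to(a,b)$ a.\,s., as $T\to\infty$.
\end{thm}

\begin{proof}
Put $\rho_T=T^2/(J_1J_{-1})$ and $\bar r=J_1/T$. By the Cauchy--Schwarz inequality,
\begin{align*}
\left(J_2-\frac{J_1^2}{T}\right)^2=\left(\int_0^Tr_t(r_t-\bar r)\,dt\right)^2
&\le J_3\int_0^T\frac{(r_t-\bar r)^2}{r_t}\,dt\\
&=J_1J_3\left(\frac1{\rho_T}-1\right).
\end{align*}
Hence $\rho_T<1$ by Remark~\ref{rem:defined}, and Theorem~\ref{th:averages} gives
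\[
\liminf_{T\to\infty}\left(\frac1{\rho_T}-1\right)\ge\frac{(m_2-m_1^2)^2}{m_1m_3}>0\quad\text{a.\,s.}
\]
Together with $J_1/T\to m_1>0$, this shows that the three quantities
\begin{equation}\label{equ:bounded}
\frac1{1-\rho_T},\qquad\frac T{J_1},\qquad\frac T{J_{-1}}=\rho_T\frac{J_1}T
\end{equation}
remain bounded a.\,s.\ as $T\to\infty$. In particular, $J_1\to\infty$ and $J_{-1}\to\infty$. These are the quadratic variations of $U_T=\int_0^Tr_t^{1/2}dW_t$ and $V_T=\int_0^Tr_t^{-1/2}dW_t$, so $U_T/J_1\to0$ and $V_T/J_{-1}\to0$ a.\,s.\ by statement 2) of Proposition~\ref{prop:standard}.

By \eqref{equ:cir}, we have $r_T-r_0=aT-bJ_1+\sigma U_T$ and $\int_0^T\frac{dr_t}{r_t}=aJ_{-1}-bT+\sigma V_T$. Consequently,
\begin{align*}
\hat a_T-a&=\frac{\sigma}{1-\rho_T}\left(\frac{V_T}{J_{-1}}-\frac T{J_{-1}}\cdot\frac{U_T}{J_1}\right),\\
\hat b_T-b&=\frac{\sigma}{1-\rho_T}\left(\frac T{J_1}\cdot\frac{V_T}{J_{-1}}-\frac{U_T}{J_1}\right).
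\end{align*}
Since the factors \eqref{equ:bounded} remain bounded, both errors tend to zero a.\,s.
\end{proof}

\renewcommand{\refname}{\normalsize\normalfont BIBLIOGRAPHY}
\end{document}
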